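# Predicting Nearly As Well As Possible on Every Sequence: Dimension-Free Instance Optimality for Smooth Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential regression of individual sequences under squared error. The competitors are the twice differentiable functions or, more generally, a Hölder class of any order. Existing optimality results concern the worst regressor sequence in a fixed dimension. We give a deterministic polynomial time algorithm that is nearly optimal on every regressor sequence, at every noise level and in every dimension. Its regret is within a polylogarithmic factor of the minimax regret of a predictor that is told all regressor vectors and the noise level in advance, and this factor does not depend on the dimension. A second algorithm, based on incremental trees, is nearly optimal on every regressor sequence at a cost per sample that is polylogarithmic in the data length. As an application, we find the minimax regret exponent for data of intrinsic dimension $d$ in unrestricted ambient dimension. It exceeds the classical exponent when the order of smoothness is larger than $1+d/2$.

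## I. Introduction

In sequential nonlinear regression, a predictor sees a regressor vector $x_t\in\mathbb R^p$, estimates a real outcome $y_t$, and then observes that outcome. No statistical model is assumed. Performance is measured by the regret, which is the excess of the accumulated squared error over that of the best function in a reference class.

Vanli, Sayin and Kozat [1] took the twice differentiable functions as the reference class and let the data decide how finely to partition the regressor space. Their incremental tree of linear models has regret $o(n)$ after $n$ rounds. The worst case is now well understood. For smoothness $s$ on a $p$-dimensional cube, Rakhlin and Sridharan [2] found the regret exponent $\max\{p/(2s+p),\,1-s/p\}$. Gaillard and Gerchinovitz [3] gave an explicit chaining algorithm. Liautaud, Gaillard and Wintenberger [4], [5] obtained efficient algorithms that adapt to the local regularity of the competitor.

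These rates are almost linear in $n$ when $p$ is large, and they do not say what can be achieved on the data actually observed. The vectors may form clusters, lie near a curve, or have different structure at different scales. The outcomes may be nearly noiseless. In this paper, we show that one efficient algorithm exploits all such structure, up to logarithmic factors, without being told about it.

Several forms of adaptation to the data are known. For Lipschitz competitors, the algorithms of [6], [7] have square loss bounds of order $n^{d/(d+1)}$, where $d$ is a global or local metric dimension. Noiseless and low-noise outcomes are treated in [8]–[10], and regressors known in advance in [11], [12]. The rates in these works are optimal at most in the worst case over a family of sequences. The work closest to our goal is that of Foster, Rakhlin and Sridharan [13], who ask when regret can be optimal sequence by sequence. Their benchmark is the empirical Rademacher complexity, which is the right one for losses such as the absolute loss, and their efficient algorithms are for linear and kernel classes. To our knowledge, no such guarantee has been published for squared error and the smooth classes considered here.

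Our algorithms use the prediction rule of Vovk [14] and Azoury and Warmuth [15]. The weight doubling comes from online covering [16]. Converting a quadratic upper bound into a random lower bound at logarithmic cost is familiar from statistical estimation [17]. The tree algorithm uses chaining trees [3], [4], random projection [18] and shifted grids [19].

Our geometric tool is a variant of Whitney's extension theorem [20]. A dimension-free nonlinear extension is known for first order jets [21], and linear extensions with norm polynomial in $p$ are known for all orders [22]. We need an extension that is dimension-free, linear at the data points, and respects their order of arrival. We build it by averaging random partitions, an idea due to Lee and Naor [23] (see also [24]).

Our contributions are *i)* a deterministic algorithm that is nearly optimal for each regressor sequence and each noise level, with no loss depending on $p$; *ii)* a fast tree algorithm that is nearly optimal for each regressor sequence; and *iii)* the minimax exponent under an intrinsic dimension assumption alone.

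Section II defines the problem and Section III states the theorems. Section IV contains the algorithms and proofs. Section V treats intrinsic dimension, and Section VI concludes.

## II. Problem Description

The vectors $x_t\in\mathbb R^p$ are arbitrary and $y_t\in[-1,1]$. The estimate $\hat y_t$ may depend on $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, that is, the square root of the sum of its squared entries.

Fix $s=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. Let $\mathcal F$ be the class of all $f\in C^k(\mathbb R^p)$ such that, for all $a,a'$,
$$
|\nabla^if(a)|\le1\quad(0\le i\le k),\qquad |\nabla^kf(a)-\nabla^kf(a')|\le|a-a'|^\alpha .
$$
The twice differentiable case is $s=2$, where the last condition bounds the operator norm of the Hessian by one. Other smoothness constants are obtained by rescaling the regressors.

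For sequences $\mathbf x$ and $\mathbf y$ of length $n$, put
$$
L^*=\inf_{f\in\mathcal F}\sum_{t=1}^n(y_t-f(x_t))^2,\qquad \mathrm{Reg}=\sum_{t=1}^n(y_t-\hat y_t)^2-L^* .
$$
We call $L^*$ the noise level. Our benchmark is
$$
V(\mathbf x,E)=\inf_{\text{predictors}}\ \sup_{\mathbf y\in[-1,1]^n:\ L^*\le E}\mathrm{Reg},\qquad V(\mathbf x)=V(\mathbf x,n).
$$
The predictor in this infimum knows $\mathbf x$ and $E$ from the start and has unlimited computing power. Since $L^*\le n$, the quantity $V(\mathbf x)$ places no restriction on the outcomes. The constant sequences $\mathbf y\equiv\pm1$ show that
$$
V(\mathbf x,E)\ge1. \tag{1}
$$

Any regret bound that holds for an algorithm on the regressors $\mathbf x$ whenever $L^*\le E$ is at least $V(\mathbf x,E)$. Matching $V$ therefore matches all such bounds at once, whether they are expressed through dimensions, covering numbers, spectra or the noise level.

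## III. Nonlinear Regression via Incremental Graphs and Trees

Throughout, $n\ge2$, and $C$ denotes constants that depend only on $s$. Running times count operations on real numbers.

**Theorem 1:** *There is a deterministic sequential algorithm, which knows only $s$, such that for all $p$, $n$, $\mathbf x$ and $\mathbf y$,*
$$
\mathrm{Reg}\le C(\log n)^{2+s/2}\,V(\mathbf x)
$$
*and*
$$
\mathrm{Reg}\le C(\log n)^{4+s}\,V\big(\mathbf x,\max\{1,L^*\}\big).
$$
*For fixed $s$, its running time is polynomial in $n$ and $p$.*

For twice differentiable functions, the two factors are $\log^3n$ and $\log^6n$, with absolute constants. The theorem holds even if each $x_t$ is chosen in response to earlier predictions. The second bound can be much smaller than the first. For $s=2$ and regressors in $[0,1]$, for example, $V(\mathbf x)$ can be of order $n^{1/5}$, whereas $V(\mathbf x,E)=O(\sqrt E)$ for $E\ge1$ by [9].

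The next theorem gives a guarantee of the first kind at a cost comparable to that of [1]. Let $D=\binom{p+k}{k}$.

**Theorem 2:** *There is a randomized sequential algorithm, which knows $s$ and $n$ and uses $O((p+D^3)\log^4n)$ operations per sample, with the following property. For every $p$ and every $\mathbf x$, with probability at least $1-1/n$,*
$$
\mathrm{Reg}\le C(\log n)^{6+3s}\,V(\mathbf x)\qquad\text{for all }\mathbf y .
$$

For $s=2$, this algorithm grows trees with an affine model at each node, and it costs $O(p^3\log^4n)$ per sample.

## IV. Construction of the Algorithms and Proofs of the Theorems

### A. Notation

Let $\mathcal P$ be the $D$-dimensional space of polynomials of degree at most $k$. For $a\in\mathbb R^p$ and $r>0$, define a Euclidean norm on $\mathcal P$ by
$$
|P|_{a,r}^2=\frac1{k+1}\sum_{i=0}^k r^{2(i-s)}|\nabla^iP(a)|^2 .
$$
Expanding $\nabla^iP$ about $c$ gives
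$$
|P|_{a,r}\le C|P|_{c,r'}\qquad\text{if } r'\le8r\text{ and }|a-c|\le8r. \tag{2}
$$
Let $f_c$ denote the degree $k$ Taylor polynomial of $f\in\mathcal F$ at $c$. Taylor's theorem, applied to each $\nabla^if$ along a segment, gives
$$
|f_c|_{c,1}\le1,\qquad |f_c-f_{c'}|_{c,|c-c'|}\le1. \tag{3}
$$

Let $X_t$ be the set of distinct points among $x_1,\dots,x_t$, ordered by first appearance. A *field* at time $t$ is a family $u=(P_c)_{c\in X_t}$ of polynomials in $\mathcal P$. The fields form a vector space $\mathcal U_t$. The value of $u$ at $c\in X_t$ is $u(c)=P_c(c)$.

There is one *test* for each point of $X_t$ and one for each pair of distinct points:

- $A_cu=P_c$, measured in $|\cdot|_{c,1}$;
- $A_{c,c'}u=P_c-P_{c'}$, measured in $|\cdot|_{c,|c-c'|}$, where $c$ is the earlier point.

We index these tests by a set $I_t$ and write $|A_iu|$ for the corresponding norm. At most $t$ new tests appear at time $t$. By (3), the Taylor field of any $f\in\mathcal F$ satisfies $|A_iu|\le1$ for all $i$.

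Put $r_j=2^{-j}$ and $J=\lceil(\log_2n)/s\rceil$, so that $r_J^s\le1/n$. The letters $\varepsilon_t$ denote independent uniform signs. For vectors $v_t$ in a Euclidean space, Pinelis' inequality [25, Theorem 3.5] gives
$$
\Pr\Big\{\Big|\sum_t\varepsilon_tv_t\Big|>\zeta\Big(\sum_t|v_t|^2\Big)^{1/2}\Big\}\le2e^{-\zeta^2/2}. \tag{4}
$$

### B. Outline of the Algorithms

Both algorithms fit local polynomials by least squares, with a penalty that grows over time. The first penalizes the tests, and it doubles the weight of a test when that test has been strained often enough. We will show that the record of these strains describes an adversary. This adversary forces regret on every predictor, and the amount is comparable to the regret bound of the algorithm.

The prediction rule is common to both algorithms. Suppose that a parameter vector $u$ acquires new coordinates over time, and that $\ell_\tau(u)$ is a linear function of the coordinates present at time $\tau$. Let $\Omega_1\le\Omega_2\le\cdots$ be nonnegative quadratic forms, where $\Omega_t$ depends on the coordinates present at time $t$. Let $1\le\gamma_1\le\gamma_2\le\cdots$. Define
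$$
R_t(u)=(1-\ell_t(u))^2+\sum_{\tau<t}\ell_\tau(u)^2,\qquad q_t=\min_u\{\gamma_tR_t(u)+\Omega_t(u)\},
$$
$$
\Phi_t(y)=\min_u\Big\{\gamma_t(y-\ell_t(u))^2+\gamma_t\sum_{\tau<t}(y_\tau-\ell_\tau(u))^2+\Omega_t(u)\Big\}.
$$
The last minimum is a nonnegative quadratic form in $(y_1,\dots,y_{t-1},y)$, and its coefficient of $y^2$ is $q_t$. Hence $\Phi_t(y)=q_t(y-\mu_t)^2+\min\Phi_t$ for some $\mu_t$. We predict
$$
\hat y_t=\min\{q_t,1\}\,\mu_t,\quad\text{clipped to }[-1,1]. \tag{5}
$$

**Lemma 1:** *The rule (5) satisfies*
$$
\sum_{t=1}^n(y_t-\hat y_t)^2\le\Phi_n(y_n)+\sum_{t=1}^n(1-q_t)_+ .
$$

*Proof:* If $q_t\le1$, convexity gives $(y_t-q_t\mu_t)^2\le q_t(y_t-\mu_t)^2+(1-q_t)y_t^2$. So in all cases,
$$
(y_t-\hat y_t)^2\le\Phi_t(y_t)-\min\Phi_t+(1-q_t)_+ .
$$
By monotonicity, $\min\Phi_t\ge\Phi_{t-1}(y_{t-1})$, and $\min\Phi_1\ge0$. Sum over $t$. $\square$

### C. A Causal Extension Lemma

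The adversary will choose a field on $X_t$ in round $t$. It must continue that field to later points without disturbing earlier values, and the sum of all these continuations must be smooth. The next lemma makes this possible.

**Lemma 2:** *Let $M=C(\log n)^{1+s/2}$ with $C$ large enough. For every $\mathbf x$ there are linear maps $T_t:\mathcal U_t\to\mathbb R^{X_n}$, $1\le t\le n$, such that:*

*(a) $(T_tu)(a)=u(a)$ for all $a\in X_t$.*

*(b) If fields $u_t\in\mathcal U_t$ satisfy $\big|\sum_{t:\,i\in I_t}A_iu_t\big|\le1$ for every $i\in I_n$, then some infinitely differentiable $f\in M\mathcal F$ satisfies*
$$
\Big|f(a)-\sum_{t=1}^n(T_tu_t)(a)\Big|\le M/n\qquad\text{for all }a\in X_n .
$$

*Proof:* **Step 1: random ancestors.** For $b\in\mathbb R^p$, let $N(b)$ be the nearest point of $X_n$, with ties broken by order of appearance. For $0\le j\le J$, let $c_j(b)$ be the earliest point of $X_n$ within distance $r_j$ of $N(b)$. Put $\sigma_j=r_j/(4\sqrt{\ln n})$, and let $g_0,\dots,g_J$ be independent standard Gaussian vectors in $\mathbb R^p$.

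Fix $a\in X_n$ and let $c=N(a+\sigma_jg_j)$. Since $c$ is at least as close to $a+\sigma_jg_j$ as $a$ is, we have
$$
|c-a|^2\le2\sigma_j\langle g_j,c-a\rangle .
$$
Thus $|c-a|>r_j$ requires one of at most $n$ standard normal variables to exceed $2\sqrt{\ln n}$. This has probability at most $1/n$.

Put $\bar c_j=a$ on this exceptional event, and $\bar c_j=c_j(a+\sigma_jg_j)$ otherwise. In both cases,
$$
|\bar c_j-a|\le2r_j,\quad\text{and }\bar c_j\text{ appears no later than }a. \tag{6}
$$
Finally, put $\bar c_{J+1}=a$.

**Step 2: the maps.** For $u=(P_c)\in\mathcal U_t$, define
$$
(T_tu)(a)=\mathbb E\Big[\mathbf 1\{\bar c_0\in X_t\}P_{\bar c_0}(a)+\sum_{j=1}^{J+1}\mathbf 1\{\bar c_j,\bar c_{j-1}\in X_t\}(P_{\bar c_j}-P_{\bar c_{j-1}})(a)\Big].
$$
If $a\in X_t$, all indicators equal one by (6), and the sum telescopes to $P_a(a)$. This proves (a).

Now let $u_t=(P^t_c)$ be as in (b), and put
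$$
Z_c=\sum_{t:\,c\in X_t}P_c^t,\qquad Z_{c,c'}=\sum_{t:\,c,c'\in X_t}(P^t_c-P^t_{c'}).
$$
These polynomials have norm at most one in their test norms, and $Z_{c,c}=0$. Moreover,
$$
\sum_t(T_tu_t)(a)=\mathbb E Z_{\bar c_0}(a)+\sum_{j=1}^{J+1}\mathbb EZ_{\bar c_j,\bar c_{j-1}}(a). \tag{7}
$$
By (2) and (6), the term $j=J+1$ has absolute value at most $Cr_J^s\le C/n$. We approximate each remaining term by a smooth function.

**Step 3: truncation.** Fix $1\le j\le J$ and write $r=r_j$. If $|c-c'|\le6r$, then (2) gives a constant $C_1$ such that $|Z_{c,c'}|^2_{a,r}\le C_1$ whenever $|a-c|\le2r$. Take a smooth function $\chi$ equal to $1$ on $[0,C_1]$ and to $0$ on $[2C_1,\infty)$, and set
$$
\tilde Z_{c,c'}(a)=Z_{c,c'}(a)\,\chi\big(|Z_{c,c'}|_{a,r}^2\big),\qquad a\in\mathbb R^p .
$$
This function equals $Z_{c,c'}$ within distance $2r$ of $c$. If $|c-c'|>6r$, set $\tilde Z_{c,c'}=0$.

On the support of the cutoff, $|\nabla^iZ_{c,c'}|\le Cr^{s-i}$ for all $i$. By the product and chain rules, a derivative of $\tilde Z_{c,c'}$ of order at most $k+1$ is a sum of at most $C$ terms. Each term is formed from derivatives of $Z_{c,c'}$ by tensor products and contractions between distinct factors. The Euclidean norm is submultiplicative under both operations. Hence
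$$
|\nabla^i\tilde Z_{c,c'}|\le Cr^{s-i}\quad\text{on }\mathbb R^p,\qquad 0\le i\le k+1. \tag{8}
$$

**Step 4: averaging.** For $a\in\mathbb R^p$, define
$$
F_j(a)=\mathbb E\,\tilde Z_{c_j(a+\sigma_jg_j),\,c_{j-1}(a+\sigma_{j-1}g_{j-1})}(a).
$$
Define $F_0$ in the same way from the $Z_c$, with $r=1$. By Steps 1 and 3, at each $a\in X_n$ the value $F_j(a)$ differs from the $j$th term of (7) by at most $Cr_j^s/n$. So $f=\sum_{j=0}^JF_j$ is within $C/n$ of (7).

To bound the derivatives, let $\varphi$ be a measurable map from a Euclidean space into the unit ball of another, and let $g$ be standard Gaussian. Differentiating the Gaussian density and applying Bessel's inequality to the Hermite polynomials $H_\nu$ gives
$$
|\nabla^m_a\,\mathbb E\varphi(a+\sigma g)|^2=\sigma^{-2m}\sum_{|\nu|=m}\frac{m!}{\nu!}\,\big|\mathbb E[\varphi(a+\sigma g)H_\nu(g)]\big|^2\le m!\,\sigma^{-2m}, \tag{9}
$$
where the sum is over multi-indices of order $m$.

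The variable $a$ occurs three times in $F_j$, so $\nabla^mF_j$ is a sum of $3^m$ mixed derivatives. Bound the derivatives in the last occurrence by (8). Bound those in the first two by (9), applied in $\mathbb R^{2p}$ after rescaling. Since $\sigma_j\le\min\{\sigma_{j-1},r_j\}$, we obtain
$$
|\nabla^mF_j|\le Cr_j^s\sigma_j^{-m},\qquad 0\le m\le k+1.
$$
The same bound holds for $j=0$. In particular,
$$
|\nabla^kF_j(a)-\nabla^kF_j(a')|\le Cr_j^s\sigma_j^{-k}\min\{1,|a-a'|/\sigma_j\}\le C(r_j/\sigma_j)^s|a-a'|^\alpha .
$$
As $\sigma_j\le1$, the derivatives of order at most $k$ are also bounded by $C(r_j/\sigma_j)^s$. Thus $F_j\in C(\log n)^{s/2}\mathcal F$. Summing over the $J+1$ scales gives $f\in M\mathcal F$. $\square$

### D. Proof of Theorem 1 and Construction of the Algorithm

**The algorithm with budget $B$.** Fix $B\in[1,\infty]$. The parameter is a field $u$, and $\ell_\tau(u)=u(x_\tau)$. In round $t$, define the *strains*
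$$
S_i(u)=|A_iu|^2\quad(i\in I_t),\qquad S_0(u)=R_t(u)/B .
$$
Each index $i\in I_t\cup\{0\}$ has a counter $G_i$, initially zero. Its weight is
$$
w_i=\begin{cases}0,&G_i<1,\\ \delta_i2^{\lfloor G_i\rfloor-1},&G_i\ge1.\end{cases}
$$
Here $\delta_0=1$, and $\delta_i=1/(t^2(t+1))$ for a test that first appears at time $t$. Thus $\sum_i\delta_i\le2$. The pairs with positive weight form a graph that grows with the data.

After receiving $x_t$, the algorithm does the following.

1. Compute the minimum $q$ of $R_t(u)+\sum_{i\in I_t\cup\{0\}}w_iS_i(u)$, and a minimizer $u$ chosen by a fixed rule.
2. If $q\ge1$, or if the steps taken in this round have total length $1$, go to 4.
3. Take a step of length $h$: add $hS_i(u)$ to every $G_i$. Choose $h$ as large as possible, subject to the total length in this round being at most $1$ and no counter passing its next integer. Return to 1.
4. Predict by (5), with $\gamma_t=1+w_0/B$ and $\Omega_t=\sum_{i\in I_t}w_iS_i$.

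The last value of $q$ in round $t$ is $q_t$. Using the weights at the end of round $n$, put
$$
\Gamma_B=\sum_{i\in I_n\cup\{0\}}w_i+\sum_{t=1}^n(1-q_t)_+ .
$$
Substituting Taylor fields gives $\Phi_n(y_n)\le(1+w_0/B)L^*+\sum_{i\in I_n}w_i$. By Lemma 1,
$$
\mathrm{Reg}\le\Gamma_B\qquad\text{whenever }L^*\le B. \tag{10}
$$

**Accounting.** In sums over steps, $h$, $u$, $q$ and the weights take their values at that step, and $t$ is its round.

A weight doubles only after its counter has increased by one at the old weight. So its final value is at most $\delta_i+\sum_{\text{steps}}hw_iS_i(u)$. If $q_t<1$, then the steps of round $t$ have total length one, and each has $q\le q_t$. So $(1-q_t)_+$ is at most the sum of $h(1-q)$ over that round. At every step,
$$
(1-q)+\sum_iw_iS_i(u)=1-R_t(u)\in(0,1].
$$
Therefore
$$
\Gamma_B\le2+\sum_{\text{steps}}h\,(1-R_t(u)). \tag{11}
$$

The same reasoning bounds every weight by $n+2$ at each moment of the first $n$ rounds. Hence every counter is at most
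$$
\Lambda=2+\log_2\big(n^2(n+1)(n+2)\big).
$$
Each step either completes the unit length of a round or brings a counter to a new integer. So there are $O(n^2\log n)$ steps in all. Each solves a least squares problem in at most $nD$ unknowns, and the running time is polynomial.

Let $h_t\in[0,1]$ be the total step length in round $t$. Let $u_t$ be the average of the minimizers of that round, weighted by step length, with $u_t=0$ if $h_t=0$. Since $R_t$ and the strains are convex, (11) and the bound on the counters give
$$
\Delta:=\sum_th_t(1-R_t(u_t))\ge\Gamma_B-2, \tag{12}
$$
$$
\sum_{t:\,i\in I_t}h_t|A_iu_t|^2\le\Lambda\quad(i\in I_n),\qquad\sum_th_tR_t(u_t)\le\Lambda B. \tag{13}
$$
All these quantities depend only on $\mathbf x$ and $B$.

**The adversary.** Put
$$
\zeta^2=2\ln(32n^4),\qquad W=M\zeta\sqrt\Lambda\le C(\log n)^{2+s/2}.
$$
We may assume $W\ge1$. Fix $\beta\in(0,\frac12]$ and $\theta\in(0,1]$ with $\beta\theta=1/(4W)$. Let $\xi_t=\sqrt{h_t}\,\varepsilon_t$, and define
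$$
\eta_\tau=\beta\theta\sum_{t<\tau}\xi_t(T_tu_t)(x_\tau),\qquad y_\tau=\beta\xi_\tau+\big(\eta_\tau\text{ clipped to }[-\tfrac12,\tfrac12]\big).
$$
Then $|y_\tau|\le1$. The sign $\varepsilon_\tau$ is independent of $\eta_\tau$ and of the earlier outcomes. Thus every predictor, even one that knows $\mathbf x$, satisfies
$$
\mathbb E\sum_\tau(y_\tau-\hat y_\tau)^2\ge\beta^2\sum_th_t. \tag{14}
$$

We next find a good competitor. Define $v_t\in\mathbb R^n$ by $v_t(\tau)=\mathbf 1\{\tau=t\}-\theta u_t(x_\tau)$ for $\tau\le t$, and $v_t(\tau)=0$ for $\tau>t$. Put $e=\beta\sum_t\xi_tv_t$. Since $R_t$ is convex and $R_t(0)=1$,
$$
|v_t|^2=R_t(\theta u_t)\le1-\theta(1-R_t(u_t)).
$$
Consequently,
$$
\mathbb E|e|^2\le\beta^2\sum_th_t-\beta^2\theta\Delta. \tag{15}
$$

Let $\mathcal G$ be the event that $|e|^2\le\zeta^2\,\mathbb E|e|^2$ and that
$$
\Big|\sum_{t\le\tau:\ i\in I_t}\xi_tA_iu_t\Big|\le\zeta\sqrt\Lambda\qquad\text{for all }i\in I_n,\ \tau\le n .
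$$
There are at most $2n^3$ conditions. By (4) and (13), $\Pr(\mathcal G^c)\le1/(8n)$.

On $\mathcal G$, apply Lemma 2(b) to the fields $\xi_tu_t/(\zeta\sqrt\Lambda)$ for $t<\tau$, with zero fields afterwards. This gives $|\eta_\tau|\le2\beta\theta W=\frac12$, so no clipping occurs. Now apply it to all $n$ fields. Together with Lemma 2(a), this gives $f\in\frac14\mathcal F$ such that
$$
\Big|f(x_\tau)-\eta_\tau-\beta\theta\sum_{t\ge\tau}\xi_tu_t(x_\tau)\Big|\le\frac1{4n}\qquad\text{for all }\tau .
$$
Equivalently, $y_\tau-f(x_\tau)$ is within $1/(4n)$ of $e(\tau)$. Since $|y_\tau-f(x_\tau)|\le\frac54$, the inequality $z^2-z'^2\le2|z||z-z'|$ yields
$$
L^*\le|e|^2+\tfrac58\qquad\text{on }\mathcal G. \tag{16}
$$

Consider a predictor with values in $[-1,1]$ whose regret is at most $V'\ge0$ for the outcomes arising on $\mathcal G$. Its loss never exceeds $4n$, so its expected loss is at most $V'+\mathbb E|e|^2+\frac58+\frac12$. Comparing with (14) and (15) gives
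$$
V'\ge\beta^2\theta\Delta-\tfrac98. \tag{17}
$$

We make two choices of the parameters. First take $\beta=\frac12$ and $\theta=1/(2W)$. We may let $V'$ decrease to $V(\mathbf x)$. By (1), (12) and (17),
$$
\Gamma_\infty\le CW\,V(\mathbf x). \tag{18}
$$
Next let $E\ge1$ and $B\le2E$, and take $\theta=1$ and $\beta=1/(4W)$. On $\mathcal G$, (13) gives $|e|^2\le\zeta^2\beta^2\Lambda B\le E/8$. Then (16) gives $L^*\le E$. We may therefore let $V'$ decrease to $V(\mathbf x,E)$, and
$$
\Gamma_B\le CW^2\,V(\mathbf x,E). \tag{19}
$$

**Removing the budget.** Run copies of the algorithm with $B=\infty$ and with $B=2^j$ for $j\ge0$. Give them prior weights $\frac12$ and $\frac1{2(j+1)(j+2)}$, respectively. Combine them by the exponentially weighted average with learning rate $\frac18$. Squared error on $[-1,1]$ is $\frac18$-exp-concave, so the combination loses at most $8\ln(1/\pi)$ more than a copy of prior weight $\pi$ [26, Section 3.3].

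If $B>t$, then $G_0\le t/B<1$ through round $t$, and that copy agrees with the copy $B=\infty$. Thus only $O(\log n)$ distinct copies have to be computed in $n$ rounds.

The first bound of the theorem follows from (10) and (18). For the second, put $E=\max\{1,L^*\}\le n$, choose $B=2^j\in[E,2E)$, and use (10) and (19). In both cases, (1) absorbs the cost of combining the copies. $\square$

**Remark 1:** By (10) and (19), $V(\mathbf x,E)\le\Gamma_E\le C(\log n)^{4+s}V(\mathbf x,E)$ for every $E\ge1$. So the minimax regret of a given data set can itself be approximated in polynomial time.

**Remark 2:** The proofs use two properties of the class: its members satisfy (3) at the data points, and it contains the infinitely differentiable members of $\mathcal F$. Both theorems therefore hold, for example, for the twice differentiable functions on any convex set containing the data whose values, gradients and Hessian operator norms are bounded by one.

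**Remark 3:** The same averaging combines $m$ candidate orders $s$ or scalings of the regressors at an additive cost of $8\ln m$. It can also include any other algorithm, so the worst-case guarantees of [3]–[5] can be retained at constant additive cost.

### E. Proof of Theorem 2

**The trees.** Draw an $N\times p$ matrix $\Pi$ of independent standard normal entries, where $N=\lceil C\log n\rceil$. A standard normal variable has absolute value below one with probability less than $0.7$. This fact, the Gaussian tail bound and a union bound show that, with probability at least $1-1/n$,
$$
|a-b|\le\|\Pi(a-b)\|_\infty\le C\sqrt{\log n}\,|a-b|\qquad\text{for all }a,b\in X_n .
$$
We assume this event from now on.

Let $m$ be the least odd integer above $N(J+1)$. For $0\le\nu<m$, tree $\nu$ consists of the dyadic cubes in $\mathbb R^N$ of sides $r_0,\dots,r_J$, shifted by $(\nu/m,\dots,\nu/m)$. Send $x_t$ to the first tree in which $\Pi x_t$ is at distance at least $r_j/(2m)$ from the boundary of its level $j$ cube, for every $j$.

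Such a tree exists. Since $m$ is odd, the level $j$ boundaries of different trees are at least $r_j/m$ apart in each coordinate. So each coordinate and level excludes at most one tree.

A cube becomes a node when it first receives a point. Put $\kappa=Cm\sqrt{\log n}=O(\log^{5/2}n)$. For points $a,b$ sent to the same tree,
$$
|a-b|\le r_j\ \text{ if they share a level } j\text{ node},\qquad|a-b|\ge r_j/\kappa\ \text{ otherwise}. \tag{20}
$$

A level $j$ node $Q$, with first point $c_Q$, carries a polynomial $Z_Q\in\mathcal P$ with norm $|Z_Q|=|Z_Q|_{c_Q,r_j}$. Write $Z_Q(x)=\langle Z_Q,\phi_Q(x)\rangle$ in the corresponding inner product. Let $K_Q$ be the Gram matrix of the vectors $\phi_Q(x_\tau)$ over the rounds sent to $Q$ so far, including the current round. Let $\lambda_Q$ be the smallest of $1/n,2/n,4/n,\dots$ that satisfies
$$
\ln\det(I+K_Q/\lambda_Q)\le\lambda_Q. \tag{21}
$$
These weights never decrease. Predict by (5) with
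$$
\gamma_t=1,\qquad\Omega_t=\sum_Q\lambda_Q|Z_Q|^2,\qquad\ell_\tau=\sum_{Q\text{ on the path of }x_\tau}Z_Q(x_\tau).
$$

To compute $\Phi_t$, let $H_Q(P)$ be the least penalized error in the subtree of $Q$ when the polynomials of its strict ancestors sum to $P$. Then
$$
H_Q(P)=\min_Z\Big\{\lambda_Q|Z|^2+\sum_{Q'\text{ child of }Q}H_{Q'}(P+Z)\Big\}.
$$
At a leaf, the sum is replaced by the squared error of $P+Z$. Each node stores this sum, which is a quadratic function on $\mathcal P$. A new sample changes only one path, along which we carry $y$ as an extra variable. This costs $O(D^3)$ per node. The determinant in (21) can be computed from the $D\times D$ matrix $\sum\phi_Q\phi_Q^{\mathsf T}$, and at most $O(\log n)$ values of $\lambda_Q$ need testing. Projection and routing cost $O(p\log n+\log^4n)$. This gives the stated running time.

**Upper bound.** With $K_Q$ taken at time $n$, put
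$$
\psi_Q=\inf_{\lambda>0}\{\lambda+\ln\det(I+K_Q/\lambda)\}.
$$
We claim that
$$
\mathrm{Reg}\le C\log n+C\sum_Q\psi_Q. \tag{22}
$$

Given $f\in\mathcal F$, let $Z_Q=f_{c_Q}$ at level $0$. At other levels let $Z_Q=f_{c_Q}-f_{c_{Q'}}$, where $Q'$ is the parent of $Q$. By (2), (3) and (20), we have $|Z_Q|\le C$ and $|\ell_\tau-f(x_\tau)|\le C/n$. Hence
$$
\Phi_n(y_n)\le L^*+C+C\sum_Q\lambda_Q .
$$

To bound $\sum_t(1-q_t)$, pad the Gram matrices with zeros so that they are indexed by rounds. Let $K^{(t)}$ be the $t\times t$ matrix $\sum_QK_Q/\lambda_Q$ at time $t$. The ridge regression identity gives $q_t=[(I+K^{(t)})^{-1}]_{tt}\le1$.

For each value $\lambda$ ever taken by $\lambda_Q$, let $K_{Q,\lambda}$ be $K_Q$ at the last time that $\lambda_Q=\lambda$. Put $\bar K=\sum_{Q,\lambda}K_{Q,\lambda}/\lambda$. Its leading $t\times t$ block $\bar K_t$ dominates $K^{(t)}$ in the semidefinite order. Therefore
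$$
q_t\ge[(I+\bar K_t)^{-1}]_{tt}=\frac{\det(I+\bar K_{t-1})}{\det(I+\bar K_t)} .
$$
The map $K\mapsto\ln\det(I+K)$ is subadditive on positive semidefinite matrices. Using $1-q\le\ln(1/q)$ and (21), we get
$$
\sum_t(1-q_t)\le\ln\det(I+\bar K)\le\sum_{Q,\lambda}\lambda\le2\sum_Q\lambda_Q .
$$

If $\lambda_Q>1/n$, then $\lambda_Q/2$ violates (21), which implies $\psi_Q\ge\lambda_Q/2$. So $\lambda_Q\le1/n+2\psi_Q$. There are at most $n(J+1)$ nodes, and (22) follows from Lemma 1.

**Lower bound.** Fix one tree and one level $j$, and let $Q$ range over its nodes. We show that
$$
\sum_Q\psi_Q\le C\kappa^sM(\log n)^{3/2}\,V(\mathbf x). \tag{23}
$$

Given $z=(Z_Q)$, attach the polynomial $Z_Q$ to each point of $Q$. This defines a field on the points sent to the tree. If $\max_Q|Z_Q|\le1$, all its tests have norm at most $C\kappa^s$. Indeed, the point tests are bounded by (2), and pair tests within a node vanish. For $a,b$ in different nodes, put $r=\max\{r_j,|a-b|\}$. By (2), both attached polynomials have norm at most $C$ in $|\cdot|_{a,r}$. By (20), passing to $|\cdot|_{a,|a-b|}$ costs at most a factor $\kappa^s$.

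Apply Lemma 2 to a reordering of $\mathbf x$ that lists the points of this tree first, using this field and no other. With $M'=C\kappa^sM$, we obtain a linear map $z\mapsto\Psi z=\sum_Q\Psi_QZ_Q\in\mathbb R^n$ with two properties:

- $(\Psi z)_\tau=Z_Q(x_\tau)$ if round $\tau$ was sent to $Q$;
- if $\max_Q|Z_Q|\le1$, then some $f\in M'\mathcal F$ has $|f(x_\tau)-(\Psi z)_\tau|\le M'/n$ for all $\tau$.

Choose numbers $\omega_Q\ge1/n$ that minimize
$$
\sum_Q\omega_Q+\ln\det(I+K),\qquad\text{where }K=\sum_Q\Psi_Q\Psi_Q^{\mathsf T}/\omega_Q .
$$
On the rounds sent to our tree, the principal submatrix of $K$ is block diagonal with blocks $K_Q/\omega_Q$. The minimum is therefore at least $\sum_Q\psi_Q$. The first order conditions are
$$
\operatorname{tr}\big(\Psi_Q^{\mathsf T}(I+K)^{-1}\Psi_Q\big)\le\omega_Q^2,\quad\text{with equality if }\omega_Q>1/n. \tag{24}
$$

Put $H=K(I+K)^{-1}$. Dividing the equalities in (24) by $\omega_Q$ and summing gives $\sum_Q\omega_Q\le1+\operatorname{tr}H$. Each row of $\Psi_Q$ has norm at most $2M'$, so $\operatorname{tr}K\le4n^3M'^2$. Apply the inequality $\ln(1+v)\le(1+\ln(1+v))\,v/(1+v)$ to the eigenvalues of $K$. It gives $\ln\det(I+K)\le C\log n\,\operatorname{tr}H$. Thus
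$$
\sum_Q\psi_Q\le1+C\log n\,\operatorname{tr}H. \tag{25}
$$

Now let the outcomes be the random signs $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. Every predictor has expected loss at least $n$. Put
$$
Z_Q=\Psi_Q^{\mathsf T}(I+K)^{-1}\varepsilon/\omega_Q,\qquad\text{so that }\Psi z=H\varepsilon .
$$
By (24), $\mathbb E|Z_Q|^2\le1$. By (4), $\max_Q|Z_Q|\le\zeta$ with probability at least $1-1/n$, where again $\zeta^2=2\ln(32n^4)$.

Let $\theta=1/(\zeta M')\le1$. On this event, some $f\in\mathcal F$ is within $1/n$ of $\theta H\varepsilon$ in every round. Since $H^2\preceq H$,
$$
L^*\le|\varepsilon-\theta H\varepsilon|^2+4\le n-\theta\,\varepsilon^{\mathsf T}H\varepsilon+4 .
$$
We always have $L^*\le n$ and $\varepsilon^{\mathsf T}H\varepsilon\le n$. Taking expectations gives $V(\mathbf x)\ge\theta(\operatorname{tr}H-1)-4$. With (1) and (25), this proves (23).

Finally, sum (23) over the $m(J+1)=O(\log^3n)$ pairs of a tree and a level, and use (22). The resulting power of $\log n$ is $3+\frac{5s}2+(1+\frac s2)+\frac32\le6+3s$. $\square$

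## V. Application to Data of Low Intrinsic Dimension

Say that $\mathbf x$ has *dimension at most $d$* if, for every $r\in(0,1]$, its points can be covered by at most $r^{-d}$ balls of radius $r$. In this section, $\lesssim$ and $\gtrsim$ hide constants and powers of $\log n$ that depend only on $s$ and $d$.

**Corollary:** *Let $d>0$ and*
$$
\rho=\max\Big\{\frac d{2d+2},\ \frac d{2s+d},\ 1-\frac sd\Big\}.
$$
*In every ambient dimension, every $\mathbf x$ of dimension at most $d$ satisfies $V(\mathbf x)\lesssim n^\rho$. Hence Theorems 1 and 2 give regret $\lesssim n^\rho$. For every $n$, there are $p$ and such an $\mathbf x$ with $V(\mathbf x)\gtrsim n^\rho$.*

The last two terms form the classical exponent for a $d$-dimensional cube. The first term is the largest exactly when $s>1+d/2$. Beyond that order, more smoothness does not help if the ambient dimension is unrestricted.

*Proof:* For a suitable fixed $\Pi$, the right side of (22) bounds $V(\mathbf x)$. So it suffices to bound $\sum_Q\psi_Q$ for one tree and one level. Let $r=r_j$, and let $n_Q$ be the number of rounds sent to $Q$. By (20), there are $\lesssim\min\{n,r^{-d}\}$ nodes. For $x,x'$ in $Q$, (2) gives
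$$
|\phi_Q(x)|\le Cr^s,\qquad|\phi_Q(x)-\phi_Q(x')|\le Cr^{s-1}|x-x'| .
$$
Put $\delta=n^{-\rho/d}$. The definition of $\rho$ implies $\delta\sqrt n\le n^\rho$ and $\delta^{s-d/2}\sqrt n\le n^\rho$.

Suppose first that $r<\delta$. Since $\psi_Q\le2\sqrt{\operatorname{tr}K_Q}\le Cr^s\sqrt{n_Q}$, the Cauchy–Schwarz inequality gives
$$
\sum_Q\psi_Q\lesssim r^s\sqrt{n\min\{n,r^{-d}\}} .
$$
This is at most $\delta^{s-d/2}\sqrt n$ if $d\le2s$, and at most $n^{1-s/d}$ otherwise.

Now suppose that $r\ge\delta$. Cover the data by $\lesssim\delta^{-d}$ balls of radius $\delta/(3\kappa)$. By (20), each ball contains points of at most one node. Suppose that $m_Q$ balls contain points of $Q$. Replacing each point of $Q$ by a representative of $Q$ in its ball gives $K_Q\preceq2K'+2K''$, where
$$
\operatorname{rank}K'\le m_Q,\qquad\operatorname{tr}K'\le Cn,\qquad\operatorname{tr}K''\le Cn_Qr^{2s-2}\delta^2 .
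$$
Taking $\lambda=1/n+r^{s-1}\delta\sqrt{n_Q}$ shows that $\psi_Q\lesssim m_Q+r^{s-1}\delta\sqrt{n_Q}$. Hence
$$
\sum_Q\psi_Q\lesssim\delta^{-d}+r^{s-1-d/2}\delta\sqrt n\le n^\rho+\max\{\delta,\delta^{s-d/2}\}\sqrt n\le2n^\rho .
$$

For the lower bound, take $p\le n$ and $\sigma=p^{-1/d}$. Visit the $p$ coordinate vectors of $\mathbb R^p$, scaled by $\sigma$, as evenly as possible. This sequence has dimension at most $d$. Two kinds of fields have all test norms at most one:

- the constants $P_c=\pm\sigma^s/2$, with arbitrary signs;
- if $s>1$, a common linear function $\langle v,\cdot\rangle$ with $v\in\{\pm p^{-1/2}\}^p$, which takes the values $\pm\sigma p^{-1/2}$.

Let $h_0$ be the larger of the available amplitudes, and put $h=\min\{h_0/M,\frac12\sqrt{p/n}\}$. By Lemma 2, $\mathcal F$ realizes every pattern of values $\pm h$ to within $1/n$.

Let the outcomes be random signs, and let the competitor follow the majority sign at each point. The sum of $l$ random signs has expected absolute value at least $\sqrt{l/2}$, and each point is visited at least $n/(2p)$ times. Therefore
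$$
V(\mathbf x)\ge h\sqrt{np}-h^2n-4\ge\tfrac12h\sqrt{np}-4 .
$$
By (1), $V(\mathbf x)\gtrsim\min\{h_0\sqrt{np},\,p\}$.

If $\rho=1-s/d$, take $p=n$ and the constants. If $\rho=d/(2s+d)$, take $p=\lceil n^\rho\rceil$ and the constants. If $\rho=d/(2d+2)$, which forces $s>1$, take $p=\lceil n^\rho\rceil$ and the linear functions. Each choice gives $V(\mathbf x)\gtrsim n^\rho$. $\square$

## VI. Concluding Remarks

For smooth competitors, knowing the regressor vectors and the noise level in advance and having unlimited computing power improve the regret by at most a polylogarithmic factor. This holds for each regressor sequence separately, for every order of smoothness, and uniformly in the dimension. If adaptation to the noise level is not required, incremental trees of local polynomials suffice.

We have not optimized the powers of $\log n$. We do not know whether a constant factor is possible, or whether adaptation to the noise level can be achieved at the cost per sample of Theorem 2.

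## References

[1] N. D. Vanli, M. O. Sayin and S. S. Kozat, "Predicting nearly as well as the optimal twice differentiable regressor," arXiv:1401.6413.

[2] A. Rakhlin and K. Sridharan, "Online nonparametric regression," *COLT*, 2014.

[3] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," *COLT*, 2015.

[4] P. Liautaud, P. Gaillard and O. Wintenberger, "Minimax-optimal and locally-adaptive online nonparametric regression," arXiv:2410.03363.

[5] P. Liautaud, P. Gaillard and O. Wintenberger, "Minimax adaptive online nonparametric regression over Besov spaces," arXiv:2505.19741.

[6] E. Hazan and N. Megiddo, "Online learning with prior knowledge," *COLT*, 2007.

[7] I. Kuzborskij and N. Cesa-Bianchi, "Locally-adaptive nonparametric online learning," arXiv:2002.01882.

[8] D. Kimber and P. M. Long, "On-line learning of smooth functions of a single variable," *Theoret. Comput. Sci.*, 1995.

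[9] N. Cesa-Bianchi, P. M. Long and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Networks*, 1996.

[10] I. Doron-Arad, I. Mehalel and E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172.

[11] V. Raman, S. Xie and S. Zhou, "Transductive and learning-augmented online regression," arXiv:2510.03917.

[12] Z. Jia, Y. Polyanskiy and A. Rakhlin, "A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity," arXiv:2509.20618.

[13] D. J. Foster, A. Rakhlin and K. Sridharan, "ZigZag: A new approach to adaptive online learning," arXiv:1704.04010.

[14] V. Vovk, "Competitive on-line statistics," *Internat. Statist. Rev.*, 2001.

[15] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, 2001.

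[16] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor, "The online set cover problem," *SIAM J. Comput.*, 2009.

[17] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, 2018.

[18] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, 1984.

[19] T. M. Chan, "Approximate nearest neighbor queries revisited," *Discrete Comput. Geom.*, 1998.

[20] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, 1934.

[21] E. Le Gruyer, "Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space," *Geom. Funct. Anal.*, 2009.

[22] A. Chang, "The Whitney extension theorem in high dimensions," arXiv:1508.01779.

[23] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, 2005.

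[24] E. Bruè, S. Di Marino and F. Stra, "Linear Lipschitz and $C^1$ extension operators through random projection," arXiv:1801.07533.

[25] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[26] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.
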